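\documentclass[11pt,reqno]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1.1in]{geometry}
\usepackage[authoryear,round]{natbib}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\DeclareMathOperator{\E}{E}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\newcommand{\eps}{\varepsilon}
\newcommand{\cG}{\mathcal G}
\newcommand{\cC}{\mathcal C}

\title{The Price of an Unknown Rank in the Singular\\
Multivariate Normal Model with Bounded Spectrum}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The improved estimators of Ch\'etelat and Wells for the singular normal model are tuned by the rank of the covariance matrix, which can be read from the data only when it is below the sample size $n$. We determine how much of the known-rank reduction in risk, measured from the zero estimator, survives when the rank lies between $n$ and $n^\gamma$ and the non-zero eigenvalues lie in a known interval $[1,\kappa]$. If $\frac{k+1}{k-1}<\gamma<\frac{k}{k-2}$ for an integer $k\ge2$, the best fraction that can be guaranteed converges to $1-T_k(\frac{\kappa+1}{\kappa-1})^{-2}$, where $T_k$ is the Chebyshev polynomial. This holds for covariance and precision estimators supported on the column space of the sample covariance, and for the associated discriminant coefficients when the risk is averaged over the mean. It holds for all precision estimators when the dimension is much larger than $n^{2\gamma-1}$. The lower bounds come from a total variation inequality for weighted sums of Wishart matrices.
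\end{abstract}

\section{Introduction}

High-dimensional measurements are often driven by fewer sources of variation than there are variables, so that their covariance matrix is singular. The number of sources can nevertheless be much larger than the number of observations. In that case the sample covariance matrix has the same rank whatever the rank of the population, and a procedure that depends on the population rank must either be given it or estimate it.

\citet{CW16} studied a normal sample of size $n$ in dimension $p$ whose covariance matrix has rank $r<\min(n,p)$. They improved on the usual estimators of the covariance matrix, the precision matrix and the discriminant coefficients. All their estimators involve $r$, which in their setting is observed. They proposed the case $n\le r<p$ as an extension. For nonsingular covariance matrices with $p>n$, improved estimators had been given by \citet{KS08} and \citet{Konno09}. \citet{Tsukuma16} treated covariance estimation under Stein's loss for every ordering of $n$, $p$ and $r$, taking $r$ as known.

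This article determines how far the extension can go when $r$ is unknown and the non-zero eigenvalues lie in a known interval $[1,\kappa]$. Suppose that $n\le r\le n^\gamma$. For estimators supported on the column space of the sample covariance, as those of Ch\'etelat and Wells are, a definite fraction of the known-rank gain is lost. This fraction is a step function of $\gamma$, with jumps at $3,2,\frac53,\frac32,\dots$, and we find its exact limit between the jumps. It equals the limiting minimax mean squared relative error for estimating the rank. The reason is that on the $k$th step the sample determines the first $k$ power sums of the eigenvalues and, in the worst case, nothing further about them.

The upper bounds combine known ingredients. The $j$th power sum can be estimated from cycles in the Gram matrix once $n\gg r^{1-2/j}$ \citep{LNW14,KV17}. The pairing of polynomial approximation with moment matching is familiar in functional estimation \citep{LNS99,CL11}, and \citet{WY19} used Chebyshev polynomials in this way for the support size of a discrete distribution.

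Our main work is the lower bound. It requires bounded spectra that share $k$ power sums to be indistinguishable throughout the range $n^{k+1}\ll r^{k-1}$. For $k=2$ this follows from the Gaussian approximation of Wishart matrices \citep{JL15,BDER16,EM20}, but that approximation fails when $r\ll n^3$. The same exponents appear in the middle-scale theory of \citet{CW19}, which concerns a single Wishart matrix with identity covariance. The lower bound of \citet{LW16} for sketching Schatten norms plants a large singular value, which a bounded spectrum excludes. We obtain the bound for every $k$ by moving along a path of spectra with constant power sums, and representing the derivative of the law by a trace of independent random matrices.

The results are stated in Section~\ref{sec:results}, first for the rank and then for the three estimation problems. Section~\ref{sec:num} evaluates the constants, Section~\ref{sec:disc} discusses their scope, and Section~\ref{sec:proofs} contains the proofs.

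\section{Estimation Results}\label{sec:results}

\subsection{Model}

Let $X_1,\dots,X_n$ be independent $N_p(\mu,\Sigma)$ vectors, forming the rows of a matrix $X$. Let $\bar X$ be their mean, $S=n^{-1}\sum_i(X_i-\bar X)(X_i-\bar X)^t$ and $N=n-1$. We write $r$ for the rank of $\Sigma$ and $\Sigma^+$ for its Moore--Penrose inverse.

Fix $\kappa>1$. For integers $n\le R<p$, the parameter space is
\[
\Theta=\{(\mu,\Sigma):\ n\le r\le R,\ \text{the non-zero eigenvalues of $\Sigma$ lie in }[1,\kappa]\}.
\]
Any known interval $[a,\kappa a]$ reduces to this one by rescaling. Over $\Theta$, the matrix $S$ has rank $N$ almost surely. Its reduced spectral decomposition is $S=O_1LO_1^t$, with $L$ diagonal of order $N$. Let $\cC$ be the class of estimators $O_1MO_1^t$, where $M$ is any symmetric matrix depending on the data. The orthogonally invariant estimators of \citet{CW16} are the case where $M$ is a diagonal function of $L$.

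Limits are taken as $n\to\infty$, with $R$ and $p$ depending on $n$. For a fixed integer $k\ge2$ we use the two conditions
\[
(\mathrm A_k)\quad \frac{R^{k-2}}{n^k}\to0,
\qquad\qquad
(\mathrm B_k)\quad \frac{n^{k+1}}{R^{k-1}}\to0 .
\]
When $R=\lfloor n^\gamma\rfloor$, both hold exactly when $\frac{k+1}{k-1}<\gamma<\frac k{k-2}$, the upper limit being infinite for $k=2$. With $T_k$ the Chebyshev polynomial of the first kind, define
\[
\eps_k=1\Big/T_k\Big(\frac{\kappa+1}{\kappa-1}\Big)\in(0,1).
\]
Constants denoted by $C$ depend only on $k$ and $\kappa$.

\subsection{Rank estimation}\label{subsec:rank}

We first estimate the power sums $t_j=\tr\Sigma^j$. For $j\le N$, let
\[
\hat t_j=n^j\int (ULU^t)_{12}(ULU^t)_{23}\cdots(ULU^t)_{j1}\,dU,
\]
where $dU$ is the Haar probability measure on the orthogonal group of order $N$, and the integrand is $(ULU^t)_{11}$ when $j=1$. This is the cycle statistic of \citet{KV17} averaged over rotations. In particular $\hat t_1=\frac nN\tr S$. Next, define coefficients $c_j$ by
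\[
P(x)=1-\eps_k\,T_k\Big(\frac{\kappa+1-2x}{\kappa-1}\Big)=\sum_{j=1}^kc_jx^j .
\]
This polynomial vanishes at $0$ and satisfies $|P-1|\le\eps_k$ on $[1,\kappa]$, so $\tr P(\Sigma)$ approximates $r$. Our rank estimator, which need not be an integer, is
\[
\hat r=\operatorname{median}\Big\{\hat t_1/\kappa,\ \sum_{j=1}^kc_j\hat t_j,\ \hat t_1\Big\}.
\]

\begin{prop}\label{prop:rank}
Let $n>k\ge 2$ and $(\mu,\Sigma)\in\Theta$. Then $\E(\hat t_j-t_j)^2\le C(r/n)^j$ for $1\le j\le k$. Moreover $|\hat r/r-1|\le\eps_k+\Delta$ for a random variable $\Delta\ge0$ with $\E\Delta^2\le Cr^{k-2}/n^k$.
\end{prop}

The next result shows that under $(\mathrm B_k)$ no further feature of the limiting spectrum can be learned uniformly.

\begin{thm}[Indistinguishable spectra]\label{thm:tv}
Assume $(\mathrm B_k)$. Let $\nu_0,\nu_1$ be probability measures on $\{0\}\cup[1,\kappa]$ with the same first $k$ moments. There are $R\times R$ diagonal matrices $\Lambda_0,\Lambda_1$, with entries in $\{0\}\cup[1,\kappa]$ and equal traces, such that:
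\begin{enumerate}
\item[(i)] the empirical distribution of the diagonal of $\Lambda_i$ converges weakly to $\nu_i$;
\item[(ii)] if $\mu=0$ and $\Sigma=H\Lambda_iH^t$, with $H$ a uniformly distributed $p\times R$ semi-orthogonal matrix, then the total variation distance between the marginal laws of $X$ for $i=0$ and $i=1$ tends to zero.
\end{enumerate}
\end{thm}

The condition is sharp. If instead $n^{k+1}/R^{k-1}\to\infty$, Proposition~\ref{prop:rank} shows that $\hat t_{k+1}$ separates spectra in $\Theta$ whose limits differ in their moment of order $k+1$. Applying the theorem to a pair of measures built on the extreme points of $T_k$ gives the following.

\begin{thm}[Minimax estimation of the rank]\label{thm:rank}
Under $(\mathrm A_k)$,
\[
\limsup_{n\to\infty}\ \sup_\Theta\E(\hat r/r-1)^2\le\eps_k^2 .
\]
Under $(\mathrm B_k)$, every sequence of estimators $\check r$ satisfies
$\liminf_n\sup_\Theta\E(\check r/r-1)^2\ge\eps_k^2$.
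\end{thm}

\subsection{Covariance matrix estimation}\label{subsec:cov}

Under the invariant squared loss, the zero estimator has risk $p$. We measure an estimator by its gain
\[
\cG_1(\hat\Sigma)=p-\E\tr\big[(\hat\Sigma\Sigma^+-I_p)^2\big],
\qquad\text{and put}\qquad g_1=\frac{Nr}{n+r}.
\]
The benchmark $g_1$ is the gain found by \citet[Proposition 1]{CW16} for their estimator $\hat\Sigma_{\rm HF1}=\frac n{n+r}S$. Their formula remains valid here.

\begin{prop}\label{prop:cov}
Over $\Theta$ we have $\cG_1(\hat\Sigma_{\rm HF1})=g_1$, and $\cG_1(\hat\Sigma)\le(1+n/r)g_1$ for every $\hat\Sigma\in\cC$.
\end{prop}

Thus, if $r$ is known and much larger than $n$, the estimator $\hat\Sigma_{\rm HF1}$ is asymptotically optimal in $\cC$. For unknown $r$ we propose
\[
\hat\Sigma_k=\frac n{n+\hat r/(1-\eps_k^2)}\,S .
\]

\begin{thm}[Price of the rank for covariance matrices]\label{thm:cov}
Under $(\mathrm A_k)$,
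\[
\liminf_{n\to\infty}\ \inf_\Theta\frac{\cG_1(\hat\Sigma_k)}{g_1}\ge1-\eps_k^2 .
\]
Under $(\mathrm B_k)$, every sequence $\hat\Sigma\in\cC$ satisfies
$\limsup_n\inf_\Theta\cG_1(\hat\Sigma)/g_1\le1-\eps_k^2$.
\end{thm}

Some restriction such as $\cC$ is needed for this comparison to be meaningful. The loss does not penalize variance placed on the null space of $\Sigma$, so the constant $I_p$ gains at least $r/\kappa$ without using the data. The next loss does penalize it.

\subsection{Precision matrix estimation}\label{subsec:prec}

For an estimator $\hat\Omega$ of $\Sigma^+$ under the Frobenius loss, define
\[
\cG_2(\hat\Omega)=\|\Sigma^+\|_F^2-\E\|\hat\Omega-\Sigma^+\|_F^2,
\qquad g_2=N\omega^2,\qquad \omega=\frac r{\tr\Sigma}.
\]
We again begin with a known rank. The relevant estimator is a multiple of $SS^+/\tr S$, the correction term of Efron--Morris type used by \citet{CW16}.

\begin{prop}\label{prop:prec}
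Uniformly over $\Theta$, $\cG_2(rSS^+/\hat t_1)\ge(1-o(1))g_2$. Along any sequence in $\Theta$ with $r/n\to\infty$, every $\hat\Omega\in\cC$ satisfies $\cG_2(\hat\Omega)\le(1+o(1))g_2$.
\end{prop}

For unknown $r$, let $\hat\Omega_k=\hat r\,SS^+/\hat t_1$.

\begin{thm}[Price of the rank for precision matrices]\label{thm:prec}
Under $(\mathrm A_k)$,
\[
\liminf_{n\to\infty}\ \inf_\Theta\frac{\cG_2(\hat\Omega_k)}{g_2}\ge1-\eps_k^2 .
\]
Under $(\mathrm B_k)$, every sequence $\hat\Omega\in\cC$ satisfies
$\limsup_n\inf_\Theta\cG_2(\hat\Omega)/g_2\le1-\eps_k^2$.
If in addition $R^2/(np)\to0$, this last bound holds for every sequence of estimators, whether in $\cC$ or not.
\end{thm}

\subsection{Discriminant coefficients estimation}\label{subsec:disc}

For $\eta=\Sigma^+\mu$ under the squared loss, we consider estimators $\hat\Omega\bar X$ with $\hat\Omega\in\cC$ a function of $S$. Their gain depends on $\mu$. We let $\cG_3(\hat\Omega)$ be the average of $\|\eta\|_2^2-\E\|\hat\Omega\bar X-\eta\|_2^2$ over $\mu\sim N_p(0,I_p)$.

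\begin{thm}[Price of the rank for discriminant coefficients]\label{thm:disc}
Under $(\mathrm A_k)$, $\liminf_n\inf_\Theta\cG_3(\hat\Omega_k)/g_2\ge1-\eps_k^2$. Under $(\mathrm B_k)$, every sequence of functions $\hat\Omega\in\cC$ of $S$ satisfies $\limsup_n\inf_\Theta\cG_3(\hat\Omega)/g_2\le1-\eps_k^2$.
\end{thm}

\section{Numerical study}\label{sec:num}

One of the simulation designs of \citet{CW16} sets the smallest eigenvalues of an autoregressive matrix $(\rho^{|i-j|})$ to zero. The remaining eigenvalues lie in an interval whose endpoints have ratio $\kappa=(1+\rho)^2/(1-\rho)^2$. For this $\kappa$ we have $\frac{\kappa+1}{\kappa-1}=\frac12(\rho+\rho^{-1})$, and therefore
\[
1-\eps_k^2=\Big(\frac{1-\rho^{2k}}{1+\rho^{2k}}\Big)^2 .
\]
Table~\ref{tab} evaluates this formula. Its entries are worst-case limits over $\Theta$, not simulation results. The cost of an unknown rank is moderate for $\kappa=9$, while for $\kappa=361$ most of the gain is lost on each of the four steps shown.

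\begin{table}[ht]\centering
\begin{tabular}{lcccc}
\hline
Range of $\gamma$ & $(3,\infty)$ & $(2,3)$ & $(5/3,2)$ & $(3/2,5/3)$\\
Degree $k$ & 2 & 3 & 4 & 5\\
\hline
$\rho=0.5$, $\kappa=9$ & 0.779 & 0.939 & 0.984 & 0.996\\
$\rho=0.9$, $\kappa=361$ & 0.043 & 0.094 & 0.159 & 0.233\\
\hline
\end{tabular}
\caption{Best guaranteed fraction of the known-rank gain in $\cC$ when $n\le r\le n^\gamma$.}
\label{tab}
\end{table}

\section{Discussion}\label{sec:disc}

Two limiting cases follow from the theorems. If $R=n^{1+o(1)}$, then $(\mathrm A_k)$ holds for every $k$. Since $\eps_k\to0$, a fraction of the benchmarks arbitrarily close to one can be guaranteed. On the other hand, if $R\ge n^\gamma$ for some $\gamma>1$, then $(\mathrm B_k)$ holds for some $k$, and $\eps_k\to1$ as $\kappa\to\infty$. Without a bound on the spectrum, no estimator in $\cC$ can then guarantee a positive limiting fraction.

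The gains $g_1$ and $g_2$ are of order $n$. When $r\gg n$ they are small compared with the total risk, because the sample spans a small part of the support of the distribution. Propositions~\ref{prop:cov} and~\ref{prop:prec} show that they are asymptotically all that $\cC$ has to offer in that regime.

We have not found the limits at the jumps. If $R\asymp n^{(k+1)/(k-1)}$, then $(\mathrm A_k)$ and $(\mathrm B_{k+1})$ hold, so the best fraction lies asymptotically between $1-\eps_k^2$ and $1-\eps_{k+1}^2$. We also leave open the case where the interval containing the spectrum is unknown.

\section{Proofs}\label{sec:proofs}

\subsection{Preliminaries}

We write $\|\cdot\|$ for the operator norm. Let $\Sigma=H\Lambda H^t$, with $H$ semi-orthogonal of size $p\times r$ and $\Lambda$ diagonal. Then $nS=Y^tY$ with $Y=Z\Lambda^{1/2}H^t$, where $Z$ is an $N\times r$ standard normal matrix. Put
\[
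G=YY^t=Z\Lambda Z^t,\qquad K=Y\Sigma^+Y^t=ZZ^t .
\]
The eigenvalues of $G$ are those of $nL$. Since $\E\tr K=Nr$ and $\E\tr K^2=Nr(n+r)$, the variables
\[
\chi_1=\frac{\tr K}{Nr},\qquad \chi_2=\frac{\tr K^2}{Nr(n+r)}
\]
have mean one. Both tend to one in $L^2$, uniformly in $r\ge n$. For $\chi_1$ this holds because $\tr K$ is chi-squared with $Nr$ degrees of freedom, which also shows that each fixed moment of $1/\chi_1$ is bounded for large $n$. For $\chi_2$ it follows from the Gaussian Poincar\'e inequality, which gives $\Var(\tr K^2)\le16\E\tr K^3\le CNr^3$. Note also that
\begin{equation}\label{eq:t1}
\hat t_1=\tr G/N\ge r\chi_1 .
\end{equation}

If $r/n\to\infty$, then
\begin{equation}\label{eq:op}
\|K/r-I\|\to0,\qquad\|G/t_1-I\|\to0\qquad\text{in probability.}
\end{equation}
Indeed, for a unit vector $x$ and $0<\delta<1$, Bernstein's inequality gives $|x^tGx/t_1-1|\le\delta$ outside an event of probability $2e^{-\delta^2r/C}$. A union bound over a $\frac14$-net of the sphere with at most $9^N$ points proves the claim for $G$, and $K$ is the case $\Lambda=I$. In the lower bounds we take $\mu=0$, and we use the same notation and \eqref{eq:op} with $X$ in place of $Y$ and $n$ in place of $N$.

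The following estimate serves for both the upper and the lower bounds.

\begin{lem}\label{lem:prod}
Let $F_1,\dots,F_s$ be independent random $d\times d$ matrices with $\E\tr^2(F_iA)\le\sigma^2\|A\|_F^2$ for every fixed matrix $A$. Then, for fixed $A_1,\dots,A_s$,
\[
\E\tr^2(F_1A_1\cdots F_sA_s)\le\sigma^{2s}d^{s-1}\|A_1\|_F^2\prod_{i=2}^s\|A_i\|^2 .
\]
\end{lem}

\begin{proof}
Integrating over $F_1$ bounds the left side by $\sigma^2\E\|A_1F_2A_2\cdots F_sA_s\|_F^2$. For fixed $A$,
\[
\E\|AF_i\|_F^2=\sum_{a,b}\E\tr^2(F_ie_be_a^tA)\le\sigma^2d\,\|A\|_F^2 .
\]
Use this and $\|AA_i\|_F\le\|A\|_F\|A_i\|$ to remove the factors one at a time from the right.
\end{proof}

\subsection{Proofs of Subsection \ref{subsec:rank}}

\begin{proof}[Proof of Proposition \ref{prop:rank}]
Take $j$ disjoint groups of $h=\lfloor N/j\rfloor$ rows. Let $Z_i$ be the corresponding blocks of $Z$, and set $F_i=Z_i^tZ_i/h-I_r$. The average of $G_{a_1a_2}G_{a_2a_3}\cdots G_{a_ja_1}$, over all choices of $a_i$ in the $i$th group, equals
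\[
\tilde t_j=\tr\big[(I+F_1)\Lambda\cdots(I+F_j)\Lambda\big].
\]
The $F_i$ satisfy the hypothesis of Lemma~\ref{lem:prod} with $\sigma^2=2/h$ and $d=r$. On expanding the product, the term without any $F_i$ is $t_j$. A term containing $s\ge1$ of them has second moment at most $\kappa^{2j}(2r/h)^s$. As $r\ge n$, we get $\E(\tilde t_j-t_j)^2\le C(r/n)^j$. Replacing $Y$ by $UY$, with $U$ orthogonal, preserves its law, and the average of $\tilde t_j$ over $U$ is $\hat t_j$. Jensen's inequality gives the first claim.

The median of $t_1/\kappa$, $\tr P(\Sigma)$ and $t_1$ is the projection of $\tr P(\Sigma)$ on the interval $[t_1/\kappa,t_1]$, which contains $r$. It is therefore within $\eps_kr$ of $r$. Since the median is $1$-Lipschitz for the maximum norm, we can take $\Delta=Cr^{-1}\sum_{j\le k}|\hat t_j-t_j|$.
\end{proof}

The main step toward Theorem~\ref{thm:tv} is the following inequality.

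\begin{lem}\label{lem:path}
Let $m\ge2n+6$, and let $V_1,\dots,V_{k+1},W_1,\dots,W_q$ be independent $W_n(m,I_n)$ matrices. Let $\lambda:[0,1]\to[0,\kappa]^q$ be a continuous, piecewise $C^1$ path along which $\sum_j\lambda_j^a$ is constant for $a=1,\dots,k$. Put
\[
G_\theta=\sum_{i=1}^{k+1}V_i+\sum_{j=1}^q\lambda_j(\theta)W_j .
\]
Then the total variation distance between the laws of $G_0$ and $G_1$ is at most
\[
8^{(k+1)/2}\kappa^k\Big(\frac{n^{k+1}}{m^{k-1}}\Big)^{1/2}\int_0^1\sum_{j=1}^q|\lambda_j'(\theta)|\,d\theta .
\]
\end{lem}

\begin{proof}
For positive definite $B$, the Laplace transform of $G_\theta$ is
\[
\phi_\theta(B)=\E e^{-\tr(BG_\theta)/2}=\det(I+B)^{-(k+1)m/2}\prod_j\det(I+\lambda_jB)^{-m/2}.
\]
Its logarithmic derivative in $\theta$ is $-\frac m2\sum_j\lambda_j'\tr[B(I+\lambda_jB)^{-1}]$. Now
\[
\frac x{1+\lambda x}=\sum_{a=0}^{k-1}(-\lambda)^ax^{a+1}+\frac{(-\lambda)^kx^{k+1}}{1+\lambda x},
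\]
and $\sum_j\lambda_j'\lambda_j^a=0$ for $0\le a<k$. Hence
\begin{equation}\label{eq:deriv}
\partial_\theta\phi_\theta(B)=-\frac m2\,\phi_\theta(B)\sum_j\lambda_j'(-\lambda_j)^k\tr\big[B^{k+1}(I+\lambda_jB)^{-1}\big].
\end{equation}
Define $F_i=(m-n-1)V_i^{-1}-I_n$ and
\[
\xi_\theta=-\frac12\sum_j\lambda_j'(-\lambda_j)^k\tr(F_1W_jF_2\cdots F_{k+1}).
\]
Under the probability measure with density $e^{-\tr(BG_\theta)/2}/\phi_\theta(B)$, the Wishart matrices remain independent, with $V_i\sim W_n(m,(I+B)^{-1})$ and $W_j\sim W_n(m,(I+\lambda_jB)^{-1})$. Under that measure $F_i$ has mean $B$, and $W_j$ has mean $m(I+\lambda_jB)^{-1}$. Comparison with \eqref{eq:deriv} gives
\begin{equation}\label{eq:score}
\partial_\theta\phi_\theta(B)=\E\big[\xi_\theta\,e^{-\tr(BG_\theta)/2}\big].
\end{equation}

We now bound $\xi_\theta$ under the original measure. For symmetric $A$, the second moments of the inverse Wishart distribution \citep{vR88} give
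\[
\E\tr^2(F_iA)=\frac{2\tr^2A+2(m-n-1)\tr A^2}{(m-n)(m-n-3)}\le\frac8m\|A\|_F^2,
\]
where we used $\tr^2A\le n\|A\|_F^2$ and $m-n-3\ge m/2$. The bound extends to every $A$ by taking its symmetric part. Also $\E\|W_j\|_F^2=nm(m+n+1)\le2nm^2$. Lemma~\ref{lem:prod}, applied conditionally on $W_j$, yields
\[
\E\tr^2(F_1W_jF_2\cdots F_{k+1})\le(8/m)^{k+1}n^k\cdot2nm^2,
\]
and so
\begin{equation}\label{eq:xi}
\E|\xi_\theta|\le8^{(k+1)/2}\kappa^k\big(n^{k+1}/m^{k-1}\big)^{1/2}\sum_j|\lambda_j'(\theta)| .
\end{equation}
It follows that $\int_0^1\E[\xi_\theta1\{G_\theta\in\cdot\,\}]\,d\theta$ is a finite signed measure on the positive semidefinite cone. By \eqref{eq:score}, its Laplace transform is $\phi_1-\phi_0$. By uniqueness of Laplace transforms it is the difference between the laws of $G_1$ and $G_0$. Integrating \eqref{eq:xi} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:tv}]
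We first build a path that does not depend on $n$. For $i=0,1$, choose a sequence $y^{(i)}_1,y^{(i)}_2,\dots$ in $\{0\}\cup[1,\kappa]$ whose empirical distributions converge weakly to $\nu_i$. Given $\ell$, let $y(\theta)\in[0,\kappa]^\ell$ go from $(y^{(0)}_b)_{b\le\ell}$ to $(y^{(1)}_b)_{b\le\ell}$ by changing the coordinates linearly, one after another in order. Let
\[
d_a(\theta)=\sum_{b\le\ell}\big[y_b(\theta)^a-y_b(0)^a\big],\qquad a=1,\dots,k .
\]
At any $\theta$, this differs by at most $\kappa^a$ from a partial sum of the sequence $(y^{(1)}_b)^a-(y^{(0)}_b)^a$. The averages of that sequence tend to zero, because the moments of $\nu_0$ and $\nu_1$ agree. Therefore $\sup_\theta|d_a(\theta)|=o(\ell)$.

To cancel these discrepancies, fix $u^*\in(1,\kappa)^k$ with distinct coordinates. The map $\Phi(u)=(\sum_bu_b^a)_{a=1}^k$ has a nonsingular Jacobian at $u^*$, by the Vandermonde determinant. It thus has a smooth local inverse with values in $(1,\kappa)^k$. Fix $\delta>0$ and set $v=\lceil\delta\ell\rceil$. For large $\ell$ we can define
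\[
u(\theta)=\Phi^{-1}\big(\Phi(u^*)-d(\theta)/v\big).
\]
Let $\lambda(\theta)$ consist of $y(\theta)$ followed by $v$ copies of $u(\theta)$. This is a path in $[0,\kappa]^q$, $q=\ell+kv$, whose first $k$ power sums are constant. Its endpoints have coordinates in $\{0\}\cup[1,\kappa]$.

Now let $m=\lfloor R/(q+k+1)\rfloor$. The diagonal of $\Lambda_i$ is made of each coordinate of $\lambda(i)$ repeated $m$ times, the value $1$ repeated $(k+1)m$ times, and fewer than $q+k+1$ zeros to complete the size $R$. The two traces agree, and $XX^t$ has the law of $G_i$ in Lemma~\ref{lem:path}. Condition $(\mathrm B_k)$ implies $m/n\to\infty$, and it makes the bound of that lemma tend to zero. The marginal law of $X$ is invariant under right multiplication by orthogonal matrices. Given $XX^t$, the matrix $X$ is thus uniform on the corresponding orbit for both values of $i$. This proves (ii).

As $n\to\infty$, the empirical distribution of $\Lambda_i$ converges to that of $q+k+1$ numbers, namely $y^{(i)}_1,\dots,y^{(i)}_\ell$ and $kv+k+1$ others. By taking $\delta$ small and then $\ell$ large, this limit can be made arbitrarily close to $\nu_i$. A diagonal argument, letting $\delta\to0$ and $\ell\to\infty$ slowly enough with $n$, gives (i) and (ii) together.
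\end{proof}

We now fix the priors used in all the lower bounds, assuming $(\mathrm B_k)$. Let $\tau(x)=(\kappa+1-2x)/(\kappa-1)$, and define $1=x_0<\dots<x_k=\kappa$ by $\tau(x_j)=\cos(j\pi/k)$. By Lagrange interpolation, every polynomial $f$ of degree at most $k$ satisfies
\[
f(0)=\sum_{j=0}^k(-1)^jw_jf(x_j),\qquad w_j=\prod_{i\ne j}\frac{x_i}{|x_i-x_j|}>0 .
\]
Let $w_{\rm e}$ and $w_{\rm o}$ be the sums of the $w_j$ over even and odd $j$. Taking $f=1$ gives $w_{\rm e}-w_{\rm o}=1$, and taking $f=T_k\circ\tau$ gives $w_{\rm e}+w_{\rm o}=1/\eps_k$. Hence
\[
\nu_0=\frac1{w_{\rm e}}\sum_{j\text{ even}}w_j\delta_{x_j},\qquad
\nu_1=\frac1{w_{\rm e}}\Big(\delta_0+\sum_{j\text{ odd}}w_j\delta_{x_j}\Big)
\]
are probability measures with the same first $k$ moments. Let $\mathrm P_0,\mathrm P_1$ be the joint laws of $(\Sigma,X)$ supplied by Theorem~\ref{thm:tv}, and let $r_0,r_1$ be the two ranks. Since $0$ is isolated in $\{0\}\cup[1,\kappa]$, we have $r_0/R\to1$ and $r_1/R\to w_{\rm o}/w_{\rm e}>0$. Consequently
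\begin{equation}\label{eq:ranks}
\frac{r_0-r_1}{r_0+r_1}\to\eps_k,\qquad \frac{r_i}n\to\infty,
\end{equation}
and both priors are supported in $\Theta$ for large $n$.

\begin{lem}\label{lem:two}
Let $s_0,s_1>0$ depend on $n$, with $e_n=|s_0-s_1|/(s_0+s_1)\to\eps_k$. Let $M=M(X)$ be an $n\times n$ matrix and let $D_i=D_i(\Sigma,X)\ge0$. Suppose that for some $\delta_n\to0$ and for $i=0,1$,
\[
D_i\ge(1-\delta_n)\,n^{-1/2}\|M/s_i-I_n\|_F-\delta_n
\]
with $\mathrm P_i$-probability tending to one. Then $\liminf_n\max_i\E_iD_i^2\ge\eps_k^2$.
\end{lem}

\begin{proof}
Put $\pi_i=s_i/(s_0+s_1)$. Minimizing a quadratic shows that $\sum_i\pi_i(x/s_i-1)^2\ge e_n^2$ for every real $x$. Applied to the diagonal entries of $M$, this gives
\[
\sum_i\pi_i\,n^{-1}\|M/s_i-I_n\|_F^2\ge e_n^2 .
\]
By Theorem~\ref{thm:tv}, we can couple $\mathrm P_0$ and $\mathrm P_1$ so that, with probability tending to one, the two data matrices coincide and both assumed inequalities hold. Since $(D+\delta)^2\le(1+\delta)(D^2+\delta)$ for $\delta\ge0$, on this event
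\[
\sum_i\pi_iD_i^2\ge\frac{(1-\delta_n)^2}{1+\delta_n}\,e_n^2-\delta_n .
\]
The left side is nonnegative everywhere, so the claim follows by taking expectations.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:rank}]
Under $(\mathrm A_k)$, Proposition~\ref{prop:rank} gives $\sup_\Theta\E\Delta^2\to0$, which proves the first statement. For the second, apply Lemma~\ref{lem:two} with $M=\check rI_n$, $s_i=r_i$ and $D_i=|\check r/r_i-1|$, using \eqref{eq:ranks}.
\end{proof}

\subsection{Proofs of Subsection \ref{subsec:cov}}

\begin{proof}[Proof of Proposition \ref{prop:cov}]
We have $\cG_1(\hat\Sigma)=\E\{2\tr(\hat\Sigma\Sigma^+)-\tr[(\hat\Sigma\Sigma^+)^2]\}$. For any scalar statistic $u$, it follows that
\begin{equation}\label{eq:g1}
\cG_1(u\hat\Sigma_{\rm HF1})
=\E\Big[\frac{2u\tr K}{n+r}-\frac{u^2\tr K^2}{(n+r)^2}\Big]
=g_1\E[2u\chi_1-u^2\chi_2].
\end{equation}
Taking $u=1$ gives the first claim. If $\hat\Sigma\in\cC$, the symmetric matrix $(\Sigma^+)^{1/2}\hat\Sigma(\Sigma^+)^{1/2}$ has at most $N$ non-zero eigenvalues. Each eigenvalue $x$ contributes $2x-x^2\le1$ to the gain, so $\cG_1(\hat\Sigma)\le N=(1+n/r)g_1$.
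\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:cov}]
Assume $(\mathrm A_k)$. The estimates in this paragraph are uniform over $\Theta$. We have $\hat\Sigma_k=u\hat\Sigma_{\rm HF1}$, where
\[
u=\frac{n+r}{n+r/w},\qquad w=(1-\eps_k^2)\frac r{\hat r},
\]
so that $u$ lies between $1$ and $w$. The map $x\mapsto(1-\eps_k^2)/x$ sends $[1-\eps_k,1+\eps_k]$ onto itself. Proposition~\ref{prop:rank} therefore gives $|u-1|\le\eps_k+o_P(1)$. Moreover $0<w\le\kappa/\chi_1$, by \eqref{eq:t1} and $\hat r\ge\hat t_1/\kappa$, so $\E u^4$ is bounded for large $n$. By \eqref{eq:g1}, the Cauchy--Schwarz inequality and uniform integrability,
\[
\cG_1(\hat\Sigma_k)/g_1=1-\E(u-1)^2+o(1)\ge1-\eps_k^2-o(1).
\]

Now assume $(\mathrm B_k)$ and work under $\mathrm P_i$. The column space of $S$ is contained in the row space of $X$. Any $\hat\Sigma\in\cC$ can thus be written $X^tMX$, with $M=M(X)$ symmetric of order $n$. With $K=X\Sigma^+X^t$,
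\[
2\tr(\hat\Sigma\Sigma^+)-\tr[(\hat\Sigma\Sigma^+)^2]=n(1-D_i^2),
\qquad D_i=n^{-1/2}\|K^{1/2}MK^{1/2}-I_n\|_F .
\]
Writing $K^{1/2}MK^{1/2}-I_n=K^{1/2}(M-K^{-1})K^{1/2}$, we find
\[
D_i\ge\frac{\lambda_{\min}(K)}{r_i}\Big(n^{-1/2}\|r_iM-I_n\|_F-\|r_iK^{-1}-I_n\|\Big).
\]
By \eqref{eq:op} and \eqref{eq:ranks}, Lemma~\ref{lem:two} applies with $s_i=1/r_i$. On the support of each prior, $g_1$ is constant and $g_1/n\to1$. An infimum over $\Theta$ is at most either prior average, so
\[
\inf_\Theta\frac{\cG_1(\hat\Sigma)}{g_1}\le1-\max_i\E_iD_i^2+o(1)\le1-\eps_k^2+o(1).\qedhere
\]
\end{proof}

\subsection{Proofs of Subsection \ref{subsec:prec}}

\begin{proof}[Proof of Proposition \ref{prop:prec}]
The matrix $Q=Z^tK^{-1}Z$ is a uniformly distributed projection of rank $N$ in $\mathbb R^r$. Its diagonal entries lie in $[0,1]$, are exchangeable and sum to $N$. Their variances are thus at most $N/r$, and their covariances are nonpositive. It follows that $\tr(\Lambda Q)$ has mean $N/\omega$ and variance at most $\kappa^2N$. Since $1/\kappa\le\omega\le1$, the variable $\zeta=N/[\omega\tr(\Lambda Q)]$ is bounded by $\kappa$ and tends to one in probability, uniformly over $\Theta$.

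We have $SS^+=Y^tG^{-1}Y$. The inequality between arithmetic and harmonic means, applied to the eigenvalues of $G^{-1}K$, gives
\[
\tr(SS^+\Sigma^+)=\tr(G^{-1}K)\ge\frac{N^2}{\tr(K^{-1}G)}=\frac{N^2}{\tr(\Lambda Q)}=N\omega\zeta .
\]
Hence, for any nonnegative scalar statistic $v$,
\begin{equation}\label{eq:g2}
\cG_2(v\omega SS^+)\ge g_2\E[2v\zeta-v^2].
\end{equation}
The estimator $rSS^+/\hat t_1$ corresponds to $v=t_1/\hat t_1$. This tends to one in probability by Proposition~\ref{prop:rank}, and is at most $\kappa/\chi_1$ by \eqref{eq:t1}. The first claim follows.

For the second, put $O=Y^tG^{-1/2}$ and $J=O^t\Sigma^+O=G^{-1/2}KG^{-1/2}$. Any $\hat\Omega\in\cC$ has the form $OMO^t$, and
\begin{equation}\label{eq:J}
\cG_2(OMO^t)=\E\big[\|J\|_F^2-\|M-J\|_F^2\big].
\end{equation}
Now $\|J\|\le1$, and $\|J/\omega-I\|\to0$ in probability by \eqref{eq:op}. Therefore $\E\|J\|_F^2=(1+o(1))g_2$.
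\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:prec}]
Under $(\mathrm A_k)$, apply \eqref{eq:g2} with $v=(\hat r/r)(t_1/\hat t_1)$. We have $0<v\le\kappa$, because $\hat r\le\hat t_1$. Proposition~\ref{prop:rank} gives $|v-1|\le\eps_k+o_P(1)$ uniformly over $\Theta$. This proves the first statement.

Assume $(\mathrm B_k)$ and work under $\mathrm P_i$, with $O=X^t(XX^t)^{-1/2}$ and $\Pi=OO^t$. First let $\hat\Omega=OMO^t$ for some $M=M(X)$, a form that includes all of $\cC$. The two priors have the same value of $\tr\Sigma$, so their values $\omega_i$ of $\omega$ are proportional to $r_i$. Put
\[
D_i=\frac{\|M-J\|_F}{\omega_i\sqrt n}\ \ge\ n^{-1/2}\|M/\omega_i-I_n\|_F-\|J/\omega_i-I_n\| .
\]
Lemma~\ref{lem:two} applies with $s_i=\omega_i$. By \eqref{eq:J}, the average of $\cG_2(\hat\Omega)/g_2$ under the $i$th prior is at most $1-\E_iD_i^2+o(1)$. The smaller of the two averages is therefore at most $1-\eps_k^2+o(1)$.

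It remains to reduce an arbitrary estimator to this form. For each orthogonal $U$ of order $p$, the pairs $(U\Sigma U^t,XU^t)$ and $(\Sigma,X)$ have the same law. By averaging over $U$, we can choose a version $h(X)$ of $\E_i[\Sigma^+\mid X]$ that satisfies $h(XU^t)=Uh(X)U^t$ for all $U$. Taking $U$ to fix the row space of $X$ pointwise shows that
\[
h=\Pi h\Pi+c\,(I_p-\Pi)
\]
for a scalar $c=c(X)$. Since $\tr\Sigma^+\le R$, we have $0\le c\,(p-n)\le R$. The conditional gain of $\hat\Omega$ given $X$ is
\[
\|h\|_F^2-\|\hat\Omega-h\|_F^2
\le\|\Pi h\Pi\|_F^2-\|\Pi(\hat\Omega-h)\Pi\|_F^2+\frac{R^2}{p-n}.
\]
The first two terms on the right form the conditional gain of $\Pi\hat\Omega\Pi$, an estimator of the form already treated. If $R^2/(np)\to0$, the last term is $o(n)$, while $g_2\ge N/\kappa^2$. This completes the proof.
\end{proof}

\subsection{Proofs of Subsection \ref{subsec:disc}}

\begin{proof}[Proof of Theorem \ref{thm:disc}]
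The vector $\bar X\sim N_p(\mu,\Sigma/n)$ is independent of $S$, and the law of $S$ does not depend on $\mu$. Averaging over $\mu$ gives
\[
\cG_3(\hat\Omega)=\cG_2(\hat\Omega)-n^{-1}\E\tr(\hat\Omega\Sigma\hat\Omega).
\]
The subtracted term is nonnegative. For $\hat\Omega_k$ it is at most $\kappa$, because $\hat\Omega_k$ has rank $N$ and $\|\hat\Omega_k\|\le1$. Since $g_2\ge N/\kappa^2$, both statements follow from Theorem~\ref{thm:prec}.
\end{proof}

\end{document}
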